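\documentclass{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}

\title{Mistake-Bounded Language Generation over Noisy Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study language generation when every training example reaches the generator through a known noisy channel. Existing mistake bounds grow with the number of invalid examples, and so are infinite under noise of constant rate. We show that the total number of mistakes can nevertheless be finite, and we determine it for every channel in which each string has some chance of arriving intact. The answer depends on one parameter $\gamma$, which measures how well the channel separates \emph{three} sources that have no string in common. If $\gamma>0$, then every countable class can be generated with $O(\log i/\gamma)$ expected mistakes on its $i$-th language, plus a constant depending on the channel. This is optimal up to a universal factor for each channel. If $\gamma=0$, then some class of two languages has no finite mistake bound. The pairwise separation that governs noisy classification does not give the right order here. For standard noise models we also give an explicit algorithm that tolerates adversarially varying noise rates. It makes $O(\log i)$ mistakes in total even when $99\%$ of the examples are replaced by samples from a known source of garbage.
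\end{abstract}

\section{Introduction}

Large language models are trained on text that is full of errors, and we hope that they will make fewer errors than their data. A clean setting in which to examine this hope is \emph{language generation in the limit} \citep{km}. An adversary presents strings from an unknown member of a class $\calL=\{L_1,L_2,\dots\}$. A generator, which never learns whether its own outputs were correct, must eventually produce only unseen strings of that language.

\citet{kpr} proposed judging a generator by its total number of invalid outputs. They showed that $O(\log i)$ mistakes suffice when the target is $L_i$, however the languages overlap. With noisy data their guarantee is much weaker, since every invalid example adds at least one to the bound. They ask whether the number of mistakes can be kept finite under an infinite amount of noise. For adversarial noise, \citet{mvyz} show that even eventual correctness for all countable classes requires the noise rate to vanish. The following example shows the obstacle, and shows that corrupting examples at random times does not remove it.

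\begin{example}[An unknown corruption can hide the target]\label{ex:hide}
Let $\calX=\N\times[N]$ and $L_i=\{(t,a):a\ne i\}$ for $i\in[N]$, where $N\geq 2$. When the target is $L_i$, the adversary sends $(t,a)$ at step $t$, with $a$ uniform in $[N]\setminus\{i\}$. With probability $1/N$, the symbol $a$ is then overwritten by $i$. The observed symbol is uniform on $[N]$ whatever the target is. Every output lies outside one of the languages, so in $T$ steps the generator makes $T/N$ mistakes on average over the targets. Its error rate equals that of its data.
\end{example}

The corruption in this example is tailored to the target and hidden from the generator. Much noise is not like this. Typos, transcription errors, and text written by an earlier model come from processes that can be modeled or sampled. We therefore keep the adversarial choice of the clean examples, but pass each one through a known random channel. This leads to two questions.

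\begin{quote}
\textbf{Q1.} \textit{Can a generator make only $O(\log i)$ mistakes in total when a constant fraction of its examples, or even most of them, are invalid?}\\[5pt]
\textbf{Q2.} \textit{Which property of the noise determines the optimal number of mistakes?}
\end{quote}

\subsection{Our Contributions}

We answer (Q1) affirmatively, and we answer (Q2) up to universal constant factors.

\begin{enumerate}
\item \textbf{Optimal Bounds for Every Channel.} We define the \emph{three-way gap} $\gamma(W)$ of a channel $W$. The optimal mistake bound for $N$ languages is $\Theta(\log N/\gamma(W))$ for all large $N$, and the upper bound extends to countable classes (Theorem~\ref{thm:main}). In particular there is a dichotomy. Either a channel allows logarithmic mistake bounds for every countable class, or it allows no finite bound for some class of two languages.

\item \textbf{A Reduction from Many Languages to Three.} In classification, a disagreement among hypotheses is always witnessed by two of them. In generation it may take arbitrarily many: any $N-1$ of the languages in Example~\ref{ex:hide} share infinitely many strings. Our main lemma compresses a conflict among any number of languages into a conflict among three, with no loss that depends on their number (Lemma~\ref{lem:info}). Three cannot be replaced by two (Proposition~\ref{prop:pairs}).

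\item \textbf{An Explicit Algorithm for Unknown Noise Rates.} Suppose that each example is corrupted by a known process with an adversarially chosen probability of at most $\eta$. A simple weight update makes $O(\log i/(1-2\eta)^2)$ mistakes for every $\eta<1/2$, which is optimal. If the corruption does not depend on the clean string, it makes $O(\log i/(1-\eta)^2)$ mistakes for every $\eta<1$ (Theorem~\ref{thm:explicit}).

\item \textbf{A Separation from Adversarial Noise.} No class-independent mistake bound, even one for clean data only, is compatible with making finitely many mistakes under vanishing adversarial noise (Proposition~\ref{prop:vanishing}). So the bounds of \citet{kpr} cannot be combined with the guarantee of \citet{mvyz} in that setting.
\end{enumerate}

Our results are information-theoretic, and we have not optimized constants.

\section{Related Work}

Following \citet{km}, \citet{lrt25} and \citet{cp} studied the time of a generator's last mistake. \citet{kpr} introduced mistake bounds, adapting a weight update that \citet{joshi} developed for learning from correct demonstrations. \citet{lrt26} characterize the optimal deterministic mistake bound of a class by a tree dimension. They also bound the regret against arbitrary streams. Like the noisy bounds of \citet{kpr}, a regret bound compares the generator's mistakes with the number of invalid examples, and does not make them finite.

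Generation with finitely many invalid examples is studied by \citet{rr}, \citet{bpz}, \citet{lz}, and \citet{bc}. \citet{mvyz} allow infinitely many. The noise in these works is adversarial.

Random noise has a long history in classification, going back to \citet{al}. \citet{bps} prove horizon-free mistake bounds under bounded label noise. The work closest to our characterization is that of \citet{wgs}. They show that when each input has \emph{one} correct label, the mistake bound is governed by a pairwise Hellinger gap between the possible laws of the noisy labels, and they allow these laws to be chosen adversarially. Their theorem does not carry over to generation: for $N\ge3$, noise of rate $1/N$ has such a gap, and yet it forces infinitely many mistakes in Example~\ref{ex:hide}. \citet{slhb} study imitation of a noisy expert whose policy lies in a known class. Here only the set of valid strings is modeled, and the adversary chooses freely within it.

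We use several existing ideas. Raising the weight of the languages that reject the generator's output is due to \citet{joshi}, and the prior and growing active set are due to \citet{kpr}. Turning an information inequality into an update rule by minimax duality follows the information-ratio method \citep{rvr,lg}. Gaussian combinations are the classical way to extend a scalar inequality to vectors \citep{mz}. The update in Section~\ref{sec:explicit} is related to loss correction \citep{ndrt} and contrastive estimation \citep{se}.

\section{Language Generation over a Noisy Channel}\label{sec:model}

The universe $\calX$ is countably infinite, and a language is an infinite subset of $\calX$. A \emph{channel} $W$ assigns to each $y\in\calX$ a distribution $W(\cdot\mid y)$ on $\calX$. We assume that $W(y\mid y)>0$ for each $y$, with no uniform lower bound. For a summable function $g:\calX\to\mathbb C$, we write $Wg(x)=\sum_yW(x\mid y)g(y)$.

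The generator knows $W$ and the class $\calL=\{L_1,L_2,\dots\}$, and the adversary fixes a target $L_i$. Let $U_t=\calX\setminus\{x_1,\dots,x_{t-1}\}$ be the set of strings not observed before step $t$. At step $t$:
\begin{enumerate}
\item the generator outputs $\hat x_t\in U_t$, which is a \emph{mistake} if $\hat x_t\notin L_i$;
\item the adversary, knowing everything so far, privately chooses $y_t\in L_i\cap U_t$;
\item both players observe $x_t\sim W(\cdot\mid y_t)$.
\end{enumerate}

\begin{definition}[Mistake Bound over a Channel]
For a generator $\calG$, let $M_W(\calG,i)$ be the supremum, over adversaries with target $L_i$, of $\E\sum_{t\ge1}\one[\hat x_t\notin L_i]$.
\end{definition}

\begin{remark}
When $W$ is the identity, this is the game of \citet{kpr}. Both players obey the same novelty rule, which refers to the observed strings because these are the ones the generator knows. The adversary may therefore resend a string until it has been observed. It need not enumerate the whole target. Requiring it to do so would not change $M_W(\calG,i)$, since it can begin the enumeration after any finite attack.
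\end{remark}

\subsection{A new measure of noise: the three-way gap}

Let $H^2(P,Q)=\frac12\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2=1-\sum_x\sqrt{P(x)Q(x)}$ be the squared Hellinger distance. We use the standard facts that $H$ is a metric, that $H^2\le\TV\le\sqrt2H$, and that $H^2$ is subadditive over product distributions.

\begin{definition}[Three-Way Gap]
A \emph{conflict} is a triple $(q_0,q_1,q_2)$ of finitely supported distributions on $\calX$ such that no string lies in all three supports. It \emph{avoids} a set $F$ if none of the supports meets $F$. For finite $F$, let
\[
\gamma_F(W)=\inf_{\text{conflicts avoiding }F}\ \max_{a,b}H^2(Wq_a,Wq_b),
\qquad\text{and let}\qquad
\gamma(W)=\sup_{F\text{ finite}}\gamma_F(W).
\]
\end{definition}

We discard a finite set because the adversary cannot use its strings forever. We can now state the main result.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that the following hold for every channel $W$.
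\begin{enumerate}
\item If $F$ is finite and $\gamma_F(W)>0$, then every countable class has a deterministic generator $\calG$ with
\[
M_W(\calG,i)\le\frac{C}{\gamma_F(W)}\Big(\ln(2i)+\sum_{y\in F}\frac1{W(y\mid y)}\Big)\qquad\text{for all }i.
\]
\item If $\gamma(W)>0$, then for every $m\ge1$ there is a class of $3^m$ languages on which every generator, even a randomized one, has $\max_iM_W(\calG,i)\ge m/(512\,\gamma(W))$.
\item If $\gamma(W)=0$, then there is a class of two disjoint languages on which every generator, even a randomized one, has $\max_iM_W(\calG,i)=\infty$.
\end{enumerate}
\end{theorem}

Choose $F$ with $\gamma_F(W)\ge\gamma(W)/2$. Once $N$ exceeds a threshold depending on $W$, the optimal mistake bound for the worst class of $N$ languages is then $\Theta(\log N/\gamma(W))$, with universal constants. Part 1 also gives generation in the limit with probability one.

The gap is often easy to estimate. In any conflict, the complements of $\supp q_1$ and $\supp q_2$ cover $\supp q_0$, so
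\begin{equation}\label{eq:half}
q_0(S)\ge\tfrac12\ \text{ and }\ q_b(S)=0\qquad\text{for some }b\in\{1,2\}\text{ and }S\subseteq\supp q_0.
\end{equation}
Hence $\gamma_\emptyset(W)\ge\tau^2/8$ whenever $\|Wg\|_1\ge\tau\|g\|_1$ for all real $g$. In the other direction, any $q,q'$ with disjoint finite supports give the conflict $(q,q',q')$.

\begin{example}\label{ex:channels}
Let $K$ be any Markov kernel on $\calX$, such as a random edit, and let $\mathrm{Id}$ be the identity.
\begin{enumerate}
\item[(a)] \emph{Corruption with probability $\eta\le1/2$.} For $W=(1-\eta)\mathrm{Id}+\eta K$ we can take $\tau=1-2\eta$. If $K$ swaps strings along a perfect matching, then the two strings of a matched pair also give $\gamma(W)\le1-2\sqrt{\eta(1-\eta)}\le(1-2\eta)^2$.
\item[(b)] \emph{Replacement with probability $\eta<1$ by a sample from a fixed distribution $Q$.} Here $(1-\eta)/4\le\gamma(W)\le1-\eta$. The upper bound holds because all output laws dominate $\eta Q$. For the lower bound, the set in \eqref{eq:half} has $Wq_0(S)\ge(1-\eta)/2$, while $Wq_b(S)\le Q(\calX\setminus F)$ can be made arbitrarily small.
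\item[(c)] \emph{A Poisson number of edits, with mean $\mu$.} The channel $W=e^{\mu(K-\mathrm{Id})}$ has an inverse of norm at most $e^{2\mu}$, so we can take $\tau=e^{-2\mu}$. Logarithmic bounds hold for every $\mu$, although only an $e^{-\mu}$ fraction of the examples go unedited.
\item[(d)] \emph{Flipping each bit independently with probability $p\in(0,1/2)$.} The uniform distributions on the even-parity and odd-parity strings of length $n$ give outputs at total variation distance $(1-2p)^n$. So $\gamma(W)=0$, and there is no general mistake bound.
\end{enumerate}
\end{example}

\section{A General Recipe for Generation under Noise}\label{sec:recipe}

Our generators keep weights on the languages and output the unseen string rejected by the least weight. Suppose that the normalized weights of $L_1,\dots,L_n$ at step $t$ are $p_1,\dots,p_n>0$. Write
\begin{equation}\label{eq:eps}
c(y)=\sum_{i\le n}p_i\one[y\notin L_i],\qquad\varepsilon=\min_{y\in U_t}c(y).
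\end{equation}
The minimum exists because $c$ takes finitely many values.

Without noise, the next example eliminates weight at least $\varepsilon$, and this pays for doubling the weights of the languages that reject the output. With noise, no language can be eliminated. We ask instead for a reweighting under which the target gains in proportion to $\varepsilon$. It is essential that the gain is linear in $\varepsilon$, because $\varepsilon$ can be as small as $1/n$ or smaller while the generator keeps making mistakes.

We state the requirement for a general \emph{noise model}. Such a model specifies, for each history and target, a set of \emph{regular} laws for $x_t$. At each step the adversary chooses a law for $x_t$. We let $B_T$ count the steps up to $T$ at which this law is not regular for the target.

\begin{definition}[Margin]\label{def:margin}
A noise model has \emph{margin} $\kappa\in(0,1]$ if for every history, every $n$ and every $p$ there are multipliers $u_1,\dots,u_n\in[1/2,2]$, computed from $x_t$ and possibly fresh randomness, such that
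\begin{enumerate}
\item[(i)] $\sum_ip_iu_i\le1$ always, and
\item[(ii)] for every $i\le n$, $\E[1/u_i]\le1-\kappa\varepsilon$ whenever the law of $x_t$ is regular for $L_i$.
\end{enumerate}
\end{definition}

When $\varepsilon=0$ we can take $u_i=1$, so we assume $\varepsilon>0$ whenever we construct multipliers.

\begin{algorithm}[ht]
\caption{Mistake-bounded generation for a noise model with margin $\kappa$.}\label{alg}
Set $w_0(i)=1/(i(i+1))$ for all $i$. For $t=1,2,\dots$:
\begin{enumerate}
\item Let $n=\min\{2^t,|\calL|\}$ and $p_i=w_{t-1}(i)/\sum_{j\le n}w_{t-1}(j)$ for $i\le n$.
\item Output a string $\hat x_t\in U_t$ that attains the minimum $\varepsilon$ in \eqref{eq:eps}.
\item Observe $x_t$ and compute the multipliers $u_1,\dots,u_n$.
\item Keep the weights with $i>n$ unchanged. For $i\le n$, set
\[
w_t(i)=w_{t-1}(i)\cdot u_i\cdot\frac{1+\frac\kappa2\one[\hat x_t\notin L_i]}{1+\kappa\varepsilon}.
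\]
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:recipe}
Suppose that the noise model has margin $\kappa$ and the target is $L_i$. For every $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm~\ref{alg} satisfies
\[
\sum_{t\le T}\one[\hat x_t\notin L_i]\le\log_2i+\frac3\kappa\Big(\ln\frac{i(i+1)}\delta+B_T\ln4\Big)\qquad\text{for all }T.
\]
The same inequality, with $\delta=1$, holds between the expectations of the two sides.
\end{theorem}

The proof, in Appendix~\ref{app:recipe}, shows that the total weight never exceeds one, while the target's weight grows exponentially in the number of mistakes. The next two sections establish margins.

\section{Generating over Any Channel with $\Theta(\log N/\gamma)$ Mistakes}\label{sec:channels}

\subsection{From Three Sources to Many Languages}

Fix $W$ and a finite set $F$, and write $\gamma_F=\gamma_F(W)$. We first observe that a complex-valued function encodes a conflict, just as a real-valued function encodes two disjoint sources through its positive and negative parts. We use the convention $0/0=0$.

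\begin{lemma}\label{lem:complex}
Every finitely supported $g:\calX\to\mathbb C$ that vanishes on $F$ satisfies
\[
\sum_x\frac{|Wg(x)|^2}{W|g|(x)}\ge\frac{\gamma_F}{16}\|g\|_1.
\]
\end{lemma}

\begin{proof}
Assume $g\ne0$, and let $\omega$ be a primitive cube root of unity. For $k=0,1,2$ put $g_k=\re(\omega^kg)$, and let $f=\max_kg_k$ pointwise. Then $|g|/2\le f\le|g|$. Both sides of the claim are homogeneous of degree one, so we may assume that $f$ is a probability distribution. In particular $\|g\|_1\le2$.

The functions $f_k=f-g_k$ are nonnegative, and at each string at least one of them vanishes. Let $R=\sum_x|Wg(x)|^2/Wf(x)$. Since $(\sqrt a-\sqrt b)^2\le(a-b)^2/b$,
\begin{equation}\label{eq:R}
\sum_x\Big(\sqrt{Wf_k(x)}-\sqrt{Wf(x)}\Big)^2\le\sum_x\frac{(Wg_k(x))^2}{Wf(x)}\le R.
\end{equation}

We claim that $\gamma_F\le4R$. If some $f_k$ is identically zero, then \eqref{eq:R} gives $R\ge1\geq\gamma_F$. Otherwise let $s_k=\|f_k\|_1$, $q_k=f_k/s_k$ and $h_k=H^2(Wq_k,Wf)$. The left side of \eqref{eq:R} equals
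\[
s_k+1-2\sqrt{s_k}(1-h_k)\ge1-(1-h_k)^2\ge h_k.
\]
So each $Wq_k$ is within Hellinger distance $\sqrt R$ of $Wf$. The triple $(q_0,q_1,q_2)$ is a conflict avoiding $F$, and the triangle inequality proves the claim.

Finally, $W|g|\le2Wf$. The sum in the lemma is therefore at least $R/2\ge\gamma_F/8\ge\gamma_F\|g\|_1/16$.
\end{proof}

The next lemma is the main step. It says that if every available string is rejected by weight at least $\varepsilon$, then one noisy example moves the posterior away from $p$ by a divergence of order $\gamma_F\varepsilon$.

\begin{lemma}[Information Lemma]\label{lem:info}
Let $p$ and $c$ be as in \eqref{eq:eps}, and let $\varepsilon>0$. Let $(I,Y)$ be any finitely supported random pair in $[n]\times\calX$ such that $Y\in L_I\setminus F$ and $c(Y)\ge\varepsilon$ always. Given $(I,Y)$, draw $X\sim W(\cdot\mid Y)$. Put
\[
\pi_i(x)=\Pr[I=i\mid X=x],\qquad\Delta(x)=\sum_i\frac{(\pi_i(x)-p_i)^2}{\pi_i(x)+p_i}.
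\]
Then $\E\Delta(X)\ge\gamma_F\varepsilon/768$.
\end{lemma}

The idea is to combine about $1/\varepsilon$ random languages into one complex function and apply Lemma~\ref{lem:complex}. A typical string is rejected by one of these languages, so the function is large before the channel. If each language leaves only a faint trace in $X$, the function is small after the channel. The difficulty is the denominator in Lemma~\ref{lem:complex}, which requires the function to be rarely close to zero. Two choices ensure this. We use an infinite sequence of languages with geometrically decaying coefficients, so that every string is eventually rejected. We also use complex Gaussians, whose reciprocals are integrable, unlike those of real Gaussians.

\begin{proof}
Throughout, $y$ and $x$ range over the supports of $Y$ and $X$.

\paragraph{Likelihood ratios.} Define
\[
\rho_i(y)=\frac{\Pr[I=i\mid Y=y]}{p_i}-1,\qquad r_i(x)=\E[\rho_i(Y)\mid X=x]=\frac{\pi_i(x)}{p_i}-1.
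\]
These are bounded and at least $-1$, and $\rho_i(y)=-1$ whenever $y\notin L_i$. Split $r_i=r_i'+r_i''$, where $r_i'=r_i\one[r_i\le1]$ and $r_i''=r_i\one[r_i>1]$. Since $\Delta=\sum_ip_ir_i^2/(2+r_i)$, we have
\begin{equation}\label{eq:split}
\sum_ip_i\big(r_i'(x)^2+r_i''(x)\big)\le3\Delta(x).
\end{equation}

\paragraph{A random conflict.} Independently of each other and of $(I,Y,X)$, draw indices $i_0,i_1,\dots$ from $p$ and standard complex Gaussians $\xi_0,\xi_1,\dots$. Each $|\xi_j|^2$ is exponential with mean one, so $\E|\xi_j|=\sqrt\pi/2$ and $\E[1/|\xi_j|]=\sqrt\pi$. Let $\theta=1-\varepsilon/2$ and
\[
b(y)=\sum_{j\ge0}\theta^j\xi_j\rho_{i_j}(y),\qquad a(x)=\sum_{j\ge0}\theta^j\xi_jr_{i_j}(x).
\]
These series converge absolutely with probability one. Define $a'$ and $a''$ like $a$, using $r'$ and $r''$, so that $a=a'+a''$.

Let $J(y)$ be the first $j$ with $y\notin L_{i_j}$. It is geometric on $\{0,1,\dots\}$ with success probability $c=c(y)\ge\varepsilon$. Therefore
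\begin{equation}\label{eq:geo}
\E\theta^{J(y)}=\frac c{1-(1-c)\theta}\ge\frac23,\qquad
\E\theta^{-J(y)}=\frac{c\,\theta}{c-\varepsilon/2}\le2\theta.
\end{equation}
Given the indices, $b(y)$ is a complex Gaussian with standard deviation $\sigma(y)\ge\theta^{J(y)}$. In particular it is almost surely nonzero.

Fix the indices and the Gaussians for the moment, and let $v(x)=\sum_y\Pr[Y=y\mid X=x]\,|b(y)|$. For $g(y)=\Pr[Y=y]\,b(y)$ we have $Wg(x)=\Pr[X=x]\,a(x)$ and $W|g|(x)=\Pr[X=x]\,v(x)$. Thus
\begin{equation}\label{eq:chain}
\frac{\gamma_F}{16}\E_Y|b(Y)|
\le\E_X\frac{|a(X)|^2}{v(X)}
\le\E_X\frac{|a'(X)|^2}{v(X)}+2\E_X|a''(X)|
\le\E_{X,Y}\frac{|a'(X)|^2}{|b(Y)|}+2\E_X|a''(X)|.
\end{equation}
The first inequality is Lemma~\ref{lem:complex}. The second uses $|a|^2-|a'|^2\le2|a||a''|$ and $|a|\le v$. The third is Jensen's inequality for the reciprocal. We now average the two ends of \eqref{eq:chain} over the indices and the Gaussians, for fixed $x$ and $y$.

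\paragraph{Before the channel.} By \eqref{eq:geo}, $\E|b(y)|\ge\frac{\sqrt\pi}2\cdot\frac23\ge\frac12$.

\paragraph{After the channel.} Since $\sum_j\theta^j=2/\varepsilon$, the triangle inequality gives
\[
2\E|a''(x)|\le\frac4\varepsilon\sum_ip_ir_i''(x).
\]
For the other term, condition on the indices and write $b(y)=\sigma(y)Z$, where $Z$ is a standard complex Gaussian. Projecting the real coefficient sequence of $a'(x)$ onto that of $b(y)$ gives $a'(x)=\alpha Z+Z'$. Here $\alpha$ is real, $Z'$ is centered and independent of $Z$, and $\alpha^2+\E_\xi|Z'|^2=\sum_j\theta^{2j}r'_{i_j}(x)^2$. Hence
\[
\E_\xi\frac{|a'(x)|^2}{|b(y)|}
=\frac{\alpha^2\,\E|Z|+\E_\xi|Z'|^2\,\E[1/|Z|]}{\sigma(y)}
\le2\,\theta^{-J(y)}\sum_j\theta^{2j}r'_{i_j}(x)^2.
\]
To average over the indices, let $J_j$ be the first $k\ne j$ with $y\notin L_{i_k}$. Then $J(y)\le J_j$, and $J_j$ is independent of $i_j$. Deleting the $j$-th index leaves an i.i.d.\ sequence, so $J_j$ is stochastically at most $J(y)+1$. By \eqref{eq:geo}, $\E\theta^{-J_j}\le2$. It follows that
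\[
\E\frac{|a'(x)|^2}{|b(y)|}\le4\sum_j\theta^{2j}\sum_ip_ir_i'(x)^2\le\frac8\varepsilon\sum_ip_ir_i'(x)^2.
\]
Substituting these bounds into \eqref{eq:chain} and using \eqref{eq:split} gives $\gamma_F/32\le(24/\varepsilon)\,\E\Delta(X)$, as required.
\end{proof}

Lemma~\ref{lem:info} concerns an adversary with a known randomized strategy. Duality turns it into one update that works against all adversaries.

\begin{lemma}\label{lem:margin}
Suppose that $\gamma_F>0$, and let the regular laws for $L_i$ at step $t$ be $W(\cdot\mid y)$ for $y\in(L_i\cap U_t)\setminus F$. This noise model has margin $\kappa=\gamma_F/12288$, with deterministic multipliers.
\end{lemma}

\begin{proof}
Let $\Phi$ be the set of families $\phi=(\phi_i(x))_{i\le n,\,x\in\calX}$ with $|\phi_i(x)|\le1/2$ and $\sum_ip_i\phi_i(x)=0$ for all $x$. It is convex, and it is compact and metrizable in the product topology. For each pair $(i,y)$ with $y\in(L_i\cap U_t)\setminus F$, let
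\[
G_{i,y}(\phi)=\sum_xW(x\mid y)\big(\phi_i(x)-2\phi_i(x)^2\big).
\]
This function is concave, and it is continuous by dominated convergence.

It suffices to find $\phi\in\Phi$ with $G_{i,y}(\phi)\ge\kappa\varepsilon$ for all pairs. Indeed, $1/(1+z)\le1-z+2z^2$ for $z\ge-1/2$, so $u_i=1+\phi_i(x_t)$ then satisfies Definition~\ref{def:margin}. By compactness, it is enough to treat a finite set of pairs. The minimax theorem of \citet{sion} allows us to exchange maximum and minimum for a continuous concave-convex function on a product of compact convex sets. It is therefore enough to show that for each finitely supported random pair $(I,Y)$, some $\phi\in\Phi$ has $\E G_{I,Y}(\phi)\ge\kappa\varepsilon$.

Use the notation of Lemma~\ref{lem:info}. For $x$ in the support of $X$, set
\[
d_i=\frac{\pi_i(x)-p_i}{\pi_i(x)+p_i}\in[-1,1],\qquad\bar d=\sum_ip_id_i,\qquad\phi_i(x)=\frac{d_i-\bar d}8.
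\]
Set $\phi_i(x)=0$ for all other $x$. Then $\phi\in\Phi$. Using $\bar d^{\,2}\le\sum_ip_id_i^2$, we get
\[
\sum_i\pi_i(x)\phi_i(x)=\frac{\Delta(x)}8,\qquad
\sum_i\pi_i(x)\phi_i(x)^2\le\frac1{32}\sum_i(\pi_i(x)+p_i)d_i^2=\frac{\Delta(x)}{32}.
\]
Thus $\E G_{I,Y}(\phi)\ge\E\Delta(X)/16$, which is at least $\kappa\varepsilon$ by Lemma~\ref{lem:info}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Apply Theorem~\ref{thm:recipe} with Lemma~\ref{lem:margin}. A step can be irregular only if $y_t\in F$. Each time a string $y$ is sent, it arrives intact with conditional probability $W(y\mid y)$, and after that it cannot be sent again. So $y$ is sent at most $1/W(y\mid y)$ times in expectation. Hence $\E B_T\le\sum_{y\in F}1/W(y\mid y)$ for all $T$, and we let $T\to\infty$.
\end{proof}

\begin{remark}[Learning from demonstrations]
Neither Theorem~\ref{thm:recipe} nor Lemma~\ref{lem:margin} uses that the sets $L_i$ are infinite, or that they stay the same from step to step. We may replace $U_t$ by a countable set of answers, and $L_i$ by the answers that the $i$-th binary reward function accepts for the current prompt. The mistake bound of \citet{joshi} thus extends to demonstrations received through a channel, where it becomes $O(\log(2i)/\gamma_\emptyset(W))$ in expectation.
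\end{remark}

\subsection{Lower Bounds}

We hide $m$ ternary digits, one at a time. Each digit stays hidden for about $1/\gamma(W)$ steps. The adversary then uses up the strings associated with that digit, so that the generator cannot profit from having learned it.

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Let $\gamma=\gamma(W)$ and $T=1+\lfloor1/(64\gamma)\rfloor$. For $j\in[m]$ and $r\in[T]$ we will choose a conflict $(q^{j,r}_0,q^{j,r}_1,q^{j,r}_2)$ whose three output laws have pairwise $H^2\le2\gamma$. Different conflicts will use disjoint sets of strings. Split the remaining strings into infinite sets $R_v$ for $v\in\{0,1,2\}^m$, and let
\[
L_v=R_v\cup\bigcup_{j,r}\supp q^{j,r}_{v_j}.
\]

First consider an \emph{ideal process} for the target $L_v$, which ignores the adversary's novelty rule. It has $m$ phases. Phase $j$ begins with $T$ \emph{test steps}, and test step $(j,r)$ sends an independent sample from $q^{j,r}_{v_j}$. Then, while some string of $\bigcup_r\supp q^{j,r}_{v_j}$ is unobserved, the process sends the first such string in a fixed order. The phase ends with probability one, because $W(y\mid y)>0$.

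\paragraph{The adversary can follow the ideal process.} We choose the conflicts in order. For each $v$, the set of strings observed before test step $(j,r)$ is almost surely finite, and its law depends only on the earlier conflicts. So there is a finite set $F$ that contains it with probability at least $1-1/(24mT)$, for every $v$. Enlarge $F$ to contain the earlier supports. Since $\gamma_F(W)\le\gamma<2\gamma$, we can choose the next conflict to avoid $F$.

The real adversary follows the ideal process until it ends or a test step would send an observed string. From then on it sends unobserved strings of $R_v$. It abandons the ideal process early with probability at most $1/24$.

\paragraph{Test steps cause mistakes.} Work in the ideal process, and fix $(j,r)$ and $v$. For $a=0,1,2$, obtain $v^a$ by adding $a$ modulo $3$ to each of $v_j,\dots,v_m$. Let $P_a$ be the joint law, under target $L_{v^a}$, of the observations before test step $(j,r)$ and the output at that step. Let $E_a$ be the event that this output lies outside $L_{v^a}$.

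A string common to the three languages belongs to a phase before $j$, and so has already been observed. Hence $P_0(E_0\cup E_1\cup E_2)=1$. The three processes agree in law before phase $j$, and then differ only in $r-1$ independent observations. Therefore
\[
\TV(P_0,P_a)\le\sqrt{2(r-1)\cdot2\gamma}\le\tfrac14,\qquad\text{and so}\qquad\sum_aP_a(E_a)\ge\tfrac12.
\]
For uniformly random $v$, each test step is thus a mistake with probability at least $1/6$. Against the real adversary, the expected number of mistakes, averaged over $v$, is at least $mT(\frac16-\frac1{24})=mT/8\ge m/(512\gamma)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 3]
For every finite $F$ and $\zeta>0$, some conflict avoiding $F$ has output laws within total variation distance $\zeta$ of each other. By \eqref{eq:half}, two of its members have $\TV(q_0,q_b)\ge1/2$. Normalizing the positive and negative parts of $q_0-q_b$ gives disjointly supported distributions $q,q'$ with $\TV(Wq,Wq')\le2\zeta$. We can therefore choose pairs $(q^k,q'^k)_{k\ge1}$, with all supports finite and disjoint, such that $\sum_k\TV(Wq^k,Wq'^k)\le1/2$.

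Let $L_1=\bigcup_k\supp q^k$ and $L_2=\bigcup_k\supp q'^k$. At each step, the adversary takes the first unused pair whose supports contain no observed string. It samples from the member that belongs to its target.

Run the games for the two targets with the same coins for the generator, and couple their observations maximally at each step. While the histories agree, both games use the same pair. No pair is used twice, so the histories agree forever with probability at least $1/2$. On this event, every output is a mistake in at least one of the games. For one of the targets, the generator thus makes infinitely many mistakes with probability at least $1/4$.
\end{proof}

This proof shows that pairs of sources determine whether the gap is zero. They do not determine its order of magnitude, as we prove in Appendix~\ref{app:pairs}.

\begin{proposition}\label{prop:pairs}
For every sufficiently small $s>0$ there is a channel $W$ with $\gamma(W)=O(s^2)$, although $H^2(Wq,Wq')=\Omega(s^2\log(1/s))$ for all disjointly supported distributions $q,q'$.
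\end{proposition}

\section{Mistake-Bounded Generation with Unknown Noise Rates}\label{sec:explicit}

The multipliers of Lemma~\ref{lem:margin} come from a minimax argument and depend on the exact channel. For the most common noise models we can give a formula, and we need less knowledge.

Suppose that the generator can sample from a corruption kernel $K_t$ at step $t$, and knows a bound $\eta$. The adversary privately chooses both $y_t\in L_i\cap U_t$ and a rate $\eta_t\le\eta$. With probability $1-\eta_t$ the generator observes $x_t=y_t$. Otherwise it observes $x_t\sim K_t(\cdot\mid y_t)$.

\begin{theorem}\label{thm:explicit}
Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $\eta<1/2$ and the kernels are arbitrary, in which case let $\beta=\eta/(1-\eta)$;
\item[(b)] $\eta<1$ and each $K_t(\cdot\mid y)$ does not depend on $y$, in which case let $\beta=\eta$.
\end{enumerate}
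Then the noise model has margin $(1-\beta)^2/32$. Consequently, for every countable class, the expected number of mistakes of Algorithm~\ref{alg} on $L_i$ is at most
\[
\log_2i+\frac{96\ln(i(i+1))}{(1-\beta)^2}.
\]
\end{theorem}

In case (a) we have $1-\beta\ge1-2\eta$. By Example~\ref{ex:channels}(a) and Theorem~\ref{thm:main}, both the dependence on $\eta$ and the threshold $1/2$ are optimal. Case (b) covers a corpus contaminated by the outputs of another model, which may change over time, provided that we can sample from that model.

The update corrupts the observed example once more. It then favors the languages that accept the example and reject the corrupted copy. The key step is to rescale each rejection so that every string carries the same total penalty $\varepsilon$. This makes the variance of the update proportional to its gain.

\begin{proof}
For $z\in U_t$ let $\ell_i(z)=\one[z\notin L_i]\,\varepsilon/c(z)$, and for $z\notin U_t$ let $\ell_i(z)=\varepsilon$. In both cases $\ell_i(z)\in[0,1]$ and $\sum_ip_i\ell_i(z)=\varepsilon$. It follows that $\sum_ip_i(\varepsilon-\ell_i(z))^2\le\varepsilon$.

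After observing $x_t$, draw $x'\sim K_t(\cdot\mid x_t)$. With $\lambda=(1-\beta)/16$, set
\[
s_i=\big(\varepsilon-\ell_i(x_t)\big)-\beta\big(\varepsilon-\ell_i(x')\big),\qquad
u_i=\frac1{(1-\lambda s_i)(1+8\lambda^2\varepsilon)}.
\]
We have $|s_i|\le2$, so $u_i\in[1/2,2]$. We also have $\sum_ip_is_i=0$ and $\sum_ip_is_i^2\le4\varepsilon$. Since $1/(1-z)\le1+z+2z^2$ for $z\le1/2$, we get $\sum_ip_i/(1-\lambda s_i)\le1+8\lambda^2\varepsilon$. This is condition (i).

For condition (ii), suppose that $y_t\in L_i\cap U_t$, and let $k=\sum_zK_t(z\mid y_t)\ell_i(z)$. As $\ell_i(y_t)=0$, we have $\E\ell_i(x_t)=\eta_tk\le\eta k$. In case (a), the event that $y_t$ is not corrupted gives $\E\ell_i(x')\ge(1-\eta)k$. In case (b), $\E\ell_i(x')=k$. In both cases $\beta\,\E\ell_i(x')\ge\E\ell_i(x_t)$, so $\E s_i\ge(1-\beta)\varepsilon$. Hence
\[
\E[1/u_i]\le\big(1-\lambda(1-\beta)\varepsilon\big)(1+8\lambda^2\varepsilon)\le1-\frac{(1-\beta)^2}{32}\varepsilon.
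\]
The mistake bound follows from Theorem~\ref{thm:recipe} with $B_T=0$.
\end{proof}

\subsection{Comparison to adversarial noise}

Under random noise of constant rate, our generators have a logarithmic mistake bound and eventually stop making mistakes. Under adversarial noise these two goals conflict, even when the rate tends to zero. The construction below is a variant of the nested-prefix class in the trade-off theorem of \citet{kpr}.

\begin{proposition}\label{prop:vanishing}
For every function $m:\N\to\{1,2,\dots\}$ there are a class $\{L_1,L_2,\dots\}$ and a stream of distinct strings with the following properties. The stream contains all of $L_1$, and the fraction of its first $t$ strings that lie outside $L_1$ tends to zero. Every generator that, for all $i$, makes at most $m(i)$ expected mistakes on each clean stream from $L_i$ almost surely outputs infinitely often outside $L_1$ on this stream.
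\end{proposition}

\begin{proof}
Take disjoint infinite sets $L_1,R_2,R_3,\dots$. Choose $D_j\subseteq R_j$ of size $2^jm(j)$. Partition $L_1$ into blocks $A_2,A_3,\dots$ with $|A_j|=j\sum_{k=2}^j|D_k|$. The stream lists $A_2,D_2,A_3,D_3,\dots$. During $D_j$ and $A_{j+1}$, the fraction of invalid strings so far is at most $1/j$.

For $j\ge2$, let $L_j$ consist of $R_j$ and all strings listed before $D_j$. Up to the end of $D_j$, the stream is a prefix of a clean stream from $L_j$. During $D_j$, no unseen string lies in both $L_1$ and $L_j$. So a generator that stays in $L_1$ throughout this block makes $2^jm(j)$ mistakes on $L_j$. By Markov's inequality, this has probability at most $2^{-j}$. By the Borel--Cantelli lemma, the generator almost surely leaves $L_1$ in all but finitely many of the blocks $D_j$.
\end{proof}

\section{Open Directions}

Three questions remain. (1) Theorem~\ref{thm:main} treats a known channel. When the adversary may choose from a known family of channels, Theorem~\ref{thm:explicit} and Example~\ref{ex:hide} show that both outcomes occur. Is there a simple description of the families that allow logarithmic bounds? (2) Does the optimal mistake bound for $N$ languages, divided by $\log N$, converge for each channel, and if so, to what? (3) For which natural classes and channels can the multipliers be computed efficiently?

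\appendix

\section{Proofs from Section~\ref{sec:recipe}}\label{app:recipe}

\begin{proof}[Proof of Theorem~\ref{thm:recipe}]
We first check that the total weight never increases. By condition (i), the bound $u_j\le2$, and the choice of $\hat x_t$,
\[
\sum_{j\le n}p_ju_j\Big(1+\frac\kappa2\one[\hat x_t\notin L_j]\Big)\le1+\kappa\,c(\hat x_t)=1+\kappa\varepsilon.
\]
The initial weights sum to at most one, so $w_t(i)\le1$ for all $t$.

Call a step \emph{active} if $i\le n$ at that step. At most $\log_2i$ steps are inactive. Let $M_t$ count the mistakes at active steps up to $t$, and define
\[
Z_t=(1+\kappa/2)^{M_t}\,4^{-B_t}\,\frac{w_0(i)}{w_t(i)},\qquad Z_0=1.
\]
Condition on the history and on the adversary's choice at step $t$. There are three cases.
\begin{itemize}
\item At an inactive step, $Z_t\le Z_{t-1}$.
\item At an active regular step, $Z_t/Z_{t-1}=(1+\kappa\varepsilon)/u_i$. By condition (ii), this has expectation at most $(1+\kappa\varepsilon)(1-\kappa\varepsilon)\le1$.
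\item At an active irregular step, $Z_t/Z_{t-1}=(1+\kappa\varepsilon)/(4u_i)\le1$.
\end{itemize}
So $Z_t$ is a nonnegative supermartingale. Since $w_T(i)\le1$ and $\ln(1+\kappa/2)\ge\kappa/3$,
\[
\frac\kappa3M_T\le\ln Z_T+\ln(i(i+1))+B_T\ln4.
\]
Ville's maximal inequality gives $\Pr[\sup_TZ_T\ge1/\delta]\le\delta$, which proves the first claim. Jensen's inequality gives $\E\ln Z_T\le0$, which proves the second.
\end{proof}

\section{Pairs of Sources Do Not Suffice}\label{app:pairs}

The construction uses the fact that a continuous real function on the circle with mean zero must vanish somewhere, while a complex one need not.

\begin{proof}[Proof of Proposition~\ref{prop:pairs}]
Let $\Omega_n$ be the set of $n$-th roots of unity, where $n\ge1/s$ is even. Expectations in this proof are uniform averages over $\Omega_n$. We define a kernel $V$ from $\Omega_n$ to a finite set. On input $y$, it flips a fair coin and reports the result together with the following.
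\begin{itemize}
\item On heads, it reports $y$ with probability $1/3$. Otherwise it reports a random $z\in\Omega_n$, drawn with probabilities $(1-\re(y\bar z))/n$.
\item On tails, it draws a uniform $z\in\Omega_n$. It reports $(y^2,z)$ with probability $1-s$, and $(z^2,y)$ with probability $s$.
\end{itemize}
For $b:\Omega_n\to\mathbb C$, let $\Pi b(z)=2\E_y[b(y)\re(y\bar z)]$. The images of the measure $b/n$ under the two branches have the following densities with respect to the uniform distributions:
\[
\text{heads: }\ \tfrac23\E b+\tfrac13(b-\Pi b)(z),\qquad
\text{tails: }\ a_b(y^2,z)=(1-s)\frac{b(y)+b(-y)}2+s\,b(z).
\]

\paragraph{A complex function with a faint trace.} For $b(y)=y$, these densities are $0$ and $sz$. For $|b|=1$, both equal one. So $g=b/n$ has $\|g\|_1=1$ and $\sum|Vg|^2/V|g|=s^2/2$.

\paragraph{Disjoint pairs leave a larger trace.} Let $q,q'$ be disjointly supported distributions on $\Omega_n$, and let $b=n(q-q')$. Then $\E b=0$ and $\E|b|=2$. If $\E|b-\Pi b|\ge\sqrt s$, then the heads branch gives $\TV(Vq,Vq')\ge\sqrt s/12$. In that case $H^2(Vq,Vq')=\Omega(s)$, which is more than we need.

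Suppose instead that $\E|b-\Pi b|<\sqrt s$. We can write $\Pi b(z)=A\cos(\arg z-\vartheta)$ with $A\geq0$. As $\E|\Pi b|$ is within $\sqrt s$ of $2$, the amplitude $A$ tends to $\pi$ as $s\to0$. Markov's inequality for $|b-\Pi b|$ now gives two facts when $s$ is small.
\begin{itemize}
\item Each of the sets $\{z:b(z)\in[1,5]\}$ and $\{z:b(z)\in[-5,-1]\}$ contains at least a quarter of $\Omega_n$.
\item Let $h(y)=\max\{|b(y)|,|b(-y)|\}$. Then $\Pr[h\le\tau]=\Omega(\tau)$ uniformly over $\tau\in[s^{1/5},1]$. Indeed, $|\Pi b(\pm y)|\le\tau/2$ for an $\Omega(\tau)$ fraction of the points $y$. The error exceeds $\tau/2$ at $y$ or $-y$ for a fraction of at most $4\sqrt s/\tau=o(\tau)$.
\end{itemize}
For each $y$, the two terms of $a_b(y^2,z)$ do not have opposite signs when $z$ lies in one of the two sets above. For such $z$, we have $|a_b|\ge s$ and $a_{|b|}\le h(y)+5s$. Applying $H^2(P,Q)\ge\frac14\sum(P-Q)^2/(P+Q)$ and keeping only the tails branch, we get
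\[
H^2(Vq,Vq')\ge\frac18\E\frac{a_b^2}{a_{|b|}}
\ge\frac{s^2}{32}\E\frac1{h+5s}
=\frac{s^2}{32}\int_0^\infty\frac{\Pr[h+5s\le\tau]}{\tau^2}\,d\tau
=\Omega(s^2\log(1/s)).
\]

\paragraph{A channel on $\calX$.} Identify $\calX$ with $\N\times\Omega_n$. Let $W_0$ preserve the first coordinate and apply $V$ to the second, with its outputs relabeled injectively as elements of $\calX$. Every finite set misses some copy of $\Omega_n$. Lemma~\ref{lem:complex}, whose proof does not use the condition $W(y\mid y)>0$, therefore gives $\gamma(W_0)\le8s^2$.

Now let $q,q'$ be disjointly supported distributions on $\calX$, with masses $m_k,m_k'$ on the $k$-th copy. By the bound for $V$,
\[
1-H^2(W_0q,W_0q')\le\big(1-\Omega(s^2\log(1/s))\big)\sum_k\sqrt{m_km_k'},
\]
and the last sum is at most one. Finally, let $W=(1-s^2)W_0+s^2\,\mathrm{Id}$, so that $W(y\mid y)>0$ for all $y$. This moves each output law by at most $s$ in Hellinger distance, which preserves both estimates when $s$ is small.
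\end{proof}

\end{document}
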